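# The Probabilistic Minimum Spanning Tree: How Many Trees Serve All Presence Probabilities?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic minimum spanning tree (PMST) problem, each node of a connected graph with nonnegative edge costs is present independently with probability $p$. A spanning tree, fixed in advance, pays for the edges needed to connect the present nodes. We ask how many trees must be kept so that, for every $p$, one of them is within a factor $1+\varepsilon$ of optimal. We prove that this number is bounded independently of the graph, and that its worst case is $(2+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$. The same formula holds for the maybecast and single-sink rent-or-buy problems. The sharp bound is an existence result. Given a $\rho$-approximation routine for a single $p$, we also compute $O(\varepsilon^{-1}\log(1/\varepsilon))$ trees that achieve the ratio $\rho(1+\varepsilon)$ for all $p$, using polynomially many calls and real arithmetic operations.

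**Key words:** A priori optimization, minimum spanning tree, parametric network design, rent-or-buy, portfolios of solutions.

## 1 Introduction

The PMST problem of Bertsimas [2] asks for a spanning tree whose expected length is smallest when only a random set of nodes has to be connected. The answer depends strongly on the presence probability $p$. At $p=1$ it is the minimum spanning tree (MST). As $p\to0$ it minimizes the sum of all pairwise distances, and for small $p$ the MST can be too expensive by a factor of order $n$, the number of nodes. Section 5.1 of [2] studies the optimal value $f(p)$ and observes that it has finitely many breakpoints, at which the optimal tree changes.

In this paper we ask how many of these changes matter to a planner who tolerates a relative error $\varepsilon$. Solving the problem on a geometric grid of probabilities gives $O(\varepsilon^{-1}\log(n/\varepsilon))$ trees. One might expect the dependence on $n$ to be necessary, since a large graph has room for about $\log n$ scales of $p$ with unrelated optimal trees.

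We show that it is not necessary, and we determine the worst case including its leading constant: $(2+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ trees. Equivalently, the best ratio that $N$ trees can guarantee on all graphs is $1+(2+o(1))(\ln N)/N$. The reason is that optimal trees for suitably separated probabilities can be spliced into one tree. The loss at each probability is small and does not grow with the number of trees spliced.

Section 2 states the result and relates it to earlier work. Section 3 puts the expected length in a form that is concave in the parameter. Section 4 proves the splicing theorem, from which Section 5 derives the upper bound. Section 6 gives the matching lower bound. Section 7 treats computation and arbitrary concave costs, and Section 8 contains concluding remarks.

## 2 Discussion of the Problem and of Related Work

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and costs $c(e)\ge0$. By a tree we mean a spanning tree. For $S\subseteq V$, let $L_T(S)$ be the length of the smallest subtree of $T$ that contains $S$. Removing $e$ from $T$ leaves two node sets $K_e$ and $V-K_e$. By [2, Theorem 2],

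$$E[L_T]=\sum_{e\in T}c(e)\{1-(1-p)^{|K_e|}\}\{1-(1-p)^{n-|K_e|}\}.\tag{1}$$

A tree is *$\rho$-optimal at $p$* if $E[L_T]\le\rho f(p)$, where $f(p)=\min_TE[L_T]$.

**Problem definition:** Find the least number $N(\varepsilon)$ such that every instance has a set of at most $N(\varepsilon)$ trees containing a $(1+\varepsilon)$-optimal tree for each $p\in(0,1]$.

We also consider two rooted problems. Nodes have weights $w_v\ge0$, the set $K_e$ is the side away from the root, and for a parameter $t>0$ a tree costs

$$G_T(t)=\sum_{e\in T}c(e)\,g(t\,w(K_e)).\tag{2}$$

With $g(x)=1-e^{-x}$ this is the *maybecast* problem of Karger and Minkoff [8], in which $v$ needs the root with probability $1-e^{-tw_v}$. With $g(x)=\min(1,x)$ it is, up to a factor $t$, the *single-sink rent-or-buy* problem with buying price $1/t$.

**Theorem 1**

As $\varepsilon\to0$,
$$N(\varepsilon)=(2+o(1))\,\frac1\varepsilon\ln\frac1\varepsilon .$$
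The same formula holds for each of the two rooted problems, with the weights fixed and $t$ ranging over $(0,\infty)$.

The closest earlier result is that of Goel and Post [3]. For single-sink problems they prove that one tree is within a factor $16.95$ of optimal for all concave nondecreasing cost functions. To reach the ratio $1+\varepsilon$ for all rent-or-buy costs, a grid such as theirs needs about $\log_{1+\varepsilon}D$ trees, where $D$ is the total integer demand. Sets of solutions that cover a family of objectives are called portfolios by Gupta, Moondra and Singh [6]. The general $(1+\varepsilon)$ bounds discussed there for one-parameter families of norms are also logarithmic in the dimension. We know of no earlier bound independent of the instance for our three problems with ratio close to one, and of no earlier tight bound.

Several ingredients are borrowed.

- Layering a network at scales where two costs change geometrically comes from [3, 4].
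- Unbiased random redistribution of demand along a tree comes from [5].
- Cancelling cycles under concave costs is classical, and so is approximating a concave function by chords [11].
- One of our examples is a relative of the graphs of Imase and Waxman [7]. Another is the simplest case of the conflict between light trees and shortest path trees [9].

The rate $(\ln N)/N$ also appears, with constant $1$, in scheduling a contract algorithm on $N$ processors [1, 10]. Our constant is $2$ because two such obstructions can coexist in one graph. All proofs below are self-contained.

## 3 The Expected Length as a Function of the Scale

Take weights $w_v\ge0$ with $w(V)=1$, and let node $v$ be present independently with probability $1-e^{-tw_v}$. A common probability $p$ corresponds to $w_v=1/n$ and $t=-n\ln(1-p)$. Define

$$\psi_t(u)=\frac{(1-e^{-tu})(1-e^{-t(1-u)})}{1-e^{-t}},\qquad F_T(t)=\sum_{e\in T}c(e)\,\psi_t(u_e),$$

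where $u_e=\min\{w(K_e),1-w(K_e)\}$. Then $E[L_T]=(1-e^{-t})F_T(t)$. The factor $1-e^{-t}$ does not affect ratios between trees, and removing it gives concavity for all $t$.

**Proposition 2**

The functions $\psi_t$ have the following properties.

- (A1) $\psi_t$ is concave on $[0,1]$, with $\psi_t(u)=\psi_t(1-u)$ and $\psi_t(0)=0$.
- (A2) For fixed $u$, $\psi_t(u)$ is concave and nondecreasing in $t$.
- (A3) For $0\le u\le1/2$, $\ \dfrac{tu}{2+tu}\le\psi_t(u)\le\min(1,tu)$.

**Proof:**

The numerator equals $1+e^{-t}-e^{-tu}-e^{-t(1-u)}$, which gives (A1). For $0<u<1$,
$$\psi_t(u)=\frac{2}{\coth(tu/2)+\coth(t(1-u)/2)}.$$
This is the harmonic mean of two concave increasing functions of $t$. The harmonic mean is itself concave and increasing, so (A2) follows. For $u\le1/2$ we have $\tanh(tu/2)\le\psi_t(u)\le1-e^{-tu}$. Since $\tanh(x/2)\ge x/(2+x)$, we obtain (A3). •

Sections 4 and 5 use only (A1)–(A3). They therefore cover the rooted problems as well: rescale the nonroot weights to total $1/2$, give the root weight $1/2$, and take $\psi_t(u)=g(t\min(u,1-u))$.

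Put $F=\min_TF_T$ and $b(t)=F(t)/t$. If some $F_T$ vanishes at one point, it vanishes everywhere and that tree alone suffices. So we assume $F>0$. By (A2), $F$ is concave and nondecreasing, and $b$ is nonincreasing. From (A2) and (A3) we also get

$$F_T(s)\le\max(1,s/t)\,F_T(t),\qquad \min(1,tu)\le3\psi_t(u)\quad(u\le 1/2).\tag{3}$$

## 4 Splicing A Priori Trees

### 4.1 Flows Modulo One

Orient the edges arbitrarily. A *flow* is a vector $y\in\mathbb R^E$, and its *boundary* at $v$ is the outflow minus the inflow. A flow is *feasible* if its boundary is congruent to $w$ modulo $1$.

Let $\Psi$ satisfy (A1), and extend it to $\mathbb R$ with period $1$. The *$\Psi$-cost* of $y$ is $\sum_ec(e)\Psi(y_e)$. The value $\Psi(y_e)$ is a concave nondecreasing function of the distance from $y_e$ to the integers, and it vanishes at the integers. Hence the cost is subadditive in $y$.

**Proposition 3**

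For every feasible flow $y$ there is a tree $T$ such that $\sum_{e\in T}c(e)\Psi(u_e)$ is at most the $\Psi$-cost of $y$.

**Proof:**

Suppose the edges with nonintegral flow contain a cycle. Push an amount $\lambda$ around it, where $\lambda$ ranges over the compact interval in which no flow value crosses an integer. The cost is concave in $\lambda$, so one endpoint is no worse than $\lambda=0$. At that endpoint one more edge is integral.

Repeat until the nonintegral edges form a forest, and extend the forest to a tree $T$. Summing the boundary over $K_e$ gives $y_e\equiv\pm w(K_e)\pmod 1$ for every $e\in T$. •

### 4.2 Rounding Along a Tree

A *distribution* is a vector $d\ge0$ on $V$ with $d(V)=1$. For $s\ge1$, it is *$s$-coarse* if its entries are multiples of $1/\lceil s\rceil$.

Given a tree $X$, the *stage* $(X,s)$ turns a distribution $d$ into an $s$-coarse distribution $d'$ as follows.

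1. List the nodes $v_1,\dots,v_n$ in depth-first order of $X$, and let $D_i=d(v_1)+\dots+d(v_i)$.
2. With $q=\lceil s\rceil$ and $\theta$ uniform on $[0,1)$, set $d'(v_i)=(\lfloor qD_i+\theta\rfloor-\lfloor qD_{i-1}+\theta\rfloor)/q$.
3. Send the unique flow on $X$ whose boundary is $d-d'$.

In the *final stage* on $X$, we instead take $d'$ to be a unit mass at an arbitrary node.

**Proposition 4**

Let $d$ be random with mean $w$. Then the output of the stage $(X,s)$ has mean $w$, and the expected $\psi_t$-cost of the stage is at most each of

- (i) $(1+4s/t)\,F_X(t)$;
- (ii) $6t\,F_X(s)/s$;
- (iii) $6F_X(\sigma)$, provided that $d$ is always $\sigma$-coarse.

For the final stage, (iii) holds, and (i) holds with $s=0$.

**Proof:**

Clearly $E[d'\mid d]=d$. One side of each edge $e\in X$ is an interval of the depth-first order, and the other is its complement. So for either side $K$, given $d$, the number $d'(K)$ is one of the two multiples of $1/q$ nearest to $d(K)$, and its mean is $d(K)$. Moreover $|y_e|=|d(K)-d'(K)|$.

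For (i), condition on $d$ and choose the side with $z=d(K)\le1/2$. If $d'(K)=0$, the cost per unit length is $\psi_t(z)$. Otherwise it is at most $1$, and this happens with probability at most $qz$. By (A3),
$$qz\,(1-\psi_t(z))\le\frac{2qz}{2+tz}\le\frac{4s}{t}\,\psi_t(z).$$
The conditional expectation is thus at most $(1+4s/t)\psi_t(d(K_e))$. Jensen's inequality on $[0,1]$ gives (i).

Now choose the side with $w(K)=u_e$. Then $E|y_e|\le\min(1/s,2u_e)\le6\psi_s(u_e)/s$ by (3). Since $\psi_t(y_e)\le t|y_e|$, this gives (ii).

For (iii), note that $y_e=0$ unless $d(K)\neq0$. That event has probability at most $\min(1,\lceil\sigma\rceil u_e)\le6\psi_\sigma(u_e)$.

In the final stage $y_e\equiv\pm d(K)\pmod1$. The last argument still applies, and Jensen's inequality gives (i) with $s=0$. •

### 4.3 The Splicing Theorem

**Theorem 5**

Let $\alpha,\beta\in(0,1]$ and $0<\delta\le\min(\alpha,\beta)/1000$. Let $t_1<\dots<t_m$, and write $a_j=F(t_j)$ and $b_j=b(t_j)$. Assume:

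- (S1) $a_j-F(t_j/2)\le\alpha a_j/2$ and $b_j-b(2t_j)\le\beta b_j/2$ for all $j$.
- (S2) For each $j<m$ there is $\tau_j\in[t_j,t_{j+1}]$ with $F(\tau_j)\le\delta^2a_{j+1}/\alpha$ and $b(\tau_j)\le\delta^2b_j/\beta$.

Then a single tree is $(1+400\delta)$-optimal at all of $t_1,\dots,t_m$.

**Remark:** The first inequality of (S1) always holds when $\alpha=1$, and the second always holds when $\beta=1$.

**Proof:**

Let $\Phi(T)=\sum_jF_T(t_j)/a_j$. Take any tree $T$, and let $1+x$ be the largest term of this sum, attained at $j=i$. We will construct a tree $T'$ with

$$\Phi(T')\le\Phi(T)-\tfrac34x+250\delta.\tag{4}$$

A minimizer of $\Phi$ must then have $x\le400\delta$, which proves the theorem.

Put $\zeta=\delta+x/1000$. By (S2), $a_j\le\delta a_{j+1}$ and $b_{j+1}\le\delta b_j$. Let $B_j$ be an optimal tree at $t_j$, and let $C_j$ be an optimal tree at $\tau_j$.

*Estimates away from $t_j$.* Call a tree $X$ *good at $j$* if $F_X(t_j)\le(1+x)a_j$. Both $T$ and $B_j$ are good at $j$. For such a tree and all $s>0$,

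$$F_X(s)\le(1+x)a_j+(\alpha+2x)b_js,\qquad F_X(s)\le(\beta+2x)a_j+(1+x)b_js.\tag{5}$$

The first inequality is clear for $s\le t_j$. For $s\ge t_j$, the function $F_X$ lies below the extension of its chord over $[t_j/2,t_j]$. By $F_X\ge F$ and (S1), this chord has slope at most $(\alpha+2x)b_j$.

The second inequality follows from (3) for $s\ge t_j$. For $s\le t_j$, extend the chord over $[t_j,2t_j]$. Its slope is at most $(1+x)b_j$, and its intercept is $2F_X(t_j)-F_X(2t_j)\le(\beta+2x)a_j$.

For $j<m$ define
$$\ell_j=\frac{\delta a_{j+1}}{\alpha b_j},\qquad h_j=\frac{\beta a_{j+1}}{\delta b_j}.$$
Substituting in (5), and using (3) and (S2) for $C_j$, we get

$$\begin{aligned}
&F_X(\ell_j)\le3\zeta a_{j+1}&&\text{if $X$ is good at $j$},\\
&F_X(h_j)/h_j\le3\zeta b_j&&\text{if $X$ is good at $j+1$},\\
&F_{C_j}(h_j)\le\delta a_{j+1},&&F_{C_j}(\ell_j)/\ell_j\le\delta b_j.
\end{aligned}\tag{6}$$

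By (S2) we also have $h_j/t_{j+1}=\beta b_{j+1}/(\delta b_j)\le\delta$.

We check that $h_j\ge\ell_j>1$, so that these numbers can be used in stages. The first inequality holds because $\alpha\beta\ge\delta^2$. For the second, let $W=\min_X\sum_{e\in X}c(e)u_e$. By (A3), $b\le W$ everywhere and $b\ge W/3$ on $(0,1]$. But (6) gives $b(\ell_j)\le\delta W$.

*The construction.* Starting from $d=w$, perform the following five stages with independent shifts. Each stage takes the output of the previous one. The last two columns bound the expected $\psi_t$-cost, by Proposition 4 and (6).

| No. | Stage | Bound from (ii) | Bound from (iii) |
|---|---|---|---|
| 1 | $(T,h_i)$ | $18\zeta\,t\,b_i$ | – |
| 2 | $(C_i,\ell_i)$ | $6\delta\,t\,b_i$ | $6\delta\,a_{i+1}$ |
| 3 | $(B_i,h_{i-1})$ | $18\zeta\,t\,b_{i-1}$ | $18\zeta\,a_{i+1}$ |
| 4 | $(C_{i-1},\ell_{i-1})$ | $6\delta\,t\,b_{i-1}$ | $6\delta\,a_i$ |
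| 5 | final, on $T$ | – | $18\zeta\,a_i$ |

If $i=m$, omit stages 1 and 2. If $i=1$, omit stages 4 and 5 and make stage 3 final. The entries that then become undefined are not used below.

The sum $y$ of the stage flows is feasible. We bound its expected $\psi_{t_j}$-cost by subadditivity.

- For $j=i$, use (ii) for stages 1 and 2, (i) for stage 3, and (iii) for stages 4 and 5. Stage 3 costs at most $(1+4\delta)a_i$. The total is at most $(1+76\zeta)a_i$.
- For $j>i$, use (i) for stage 1 and (iii) for the others. Since $h_i/t_j\le\delta t_{i+1}/t_j\le\delta a_{i+1}/a_j$, stage 1 costs at most $F_T(t_j)+4\zeta a_{i+1}$. The total is at most $F_T(t_j)+76\zeta a_{i+1}$.
- For $j<i$, use (i) for stage 5 and (ii) for the others. The total is at most $F_T(t_j)+72\zeta t_jb_{i-1}$.

Divide these bounds by $a_j$ and add them. Each of the sums $\sum_{j>i}a_{i+1}/a_j$ and $\sum_{j<i}b_{i-1}/b_j$ is at most $1/(1-\delta)$. So for $\Psi=\sum_j\psi_{t_j}/a_j$, the expected $\Psi$-cost of $y$ is at most
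$$\Phi(T)-x+250\zeta=\Phi(T)-\tfrac34x+250\delta.$$
Applying Proposition 3 to the best outcome gives (4). •

## 5 The Upper Bound

Theorem 5 with $\alpha=\beta=1$ already gives a bound of the right order, as we will see in Section 7.1. To obtain the constant $2$ we distinguish three regimes, according to whether $F$ is nearly constant, nearly proportional to $t$, or neither.

**Theorem 6**

Assume (A1)–(A3), and let $\kappa=\ln(1/\varepsilon)$. For all sufficiently small $\varepsilon$, every instance has a set of at most $(2\kappa+O(\sqrt\kappa))/\varepsilon$ trees containing a $(1+\varepsilon)$-optimal tree for each $t>0$. The implied constant and the threshold on $\varepsilon$ are absolute.

**Proof:**

Let $T_0$ minimize $\lim_{t\to0}F_T(t)/t$, and let $T_\infty$ minimize $\lim_{t\to\infty}F_T(t)$. These two trees serve all $t$ outside some compact subinterval of $(0,\infty)$. For the PMST with a common probability, $T_\infty$ is an MST and also serves $p=1$.

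Cover that subinterval by finitely many *cells* $I_k=[2^k,2^{k+1}]$, and let $I_k^*=[2^{k-1},2^{k+2}]$. Let $\mu_k$ be the increase of $\ln F$ across $I_k^*$, and let $\nu_k$ be the decrease of $\ln b$ across it. Thus $\mu_k+\nu_k=\ln8$. Call the cell *flat* if $\mu_k\le\kappa\varepsilon$, *linear* if $\nu_k\le\kappa\varepsilon$, and *curved* otherwise.

Put $\delta=\varepsilon/\kappa$ and $\varepsilon'=\ln(1+\varepsilon)-400\delta=\varepsilon(1-O(1/\kappa))$. For each type of cell we choose *targets* $x_1<x_2<\cdots$, and divide them into sequences to which Theorem 5 applies.

*Flat cells.* Divide the union of the flat cells into bins according to the value of $\lceil\ln F(t)/\varepsilon'\rceil$. The target of a bin is its largest point. Since $F_T$ is nondecreasing, a tree that is $(1+400\delta)$-optimal at the target is $(1+\varepsilon)$-optimal throughout the bin. All targets satisfy (S1) with $\alpha=2\kappa\varepsilon$ and $\beta=1$. Note that $\delta/\alpha=1/(2\kappa^2)$ is small, and that $\delta^2/\alpha=\varepsilon/(2\kappa^3)$.

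A flat cell contains at most $2\kappa$ targets, and $b$ falls across it by a factor of at least $3/2$. Let $k_0=\lceil40\kappa^2\rceil$. Then $[x_i,x_{i+k_0}]$ contains at least $20\kappa-2$ whole flat cells, so $b(x_{i+k_0})\le\delta^2b(x_i)$.

Distinct targets lie in distinct bins. Hence $F(x_i)\le(\delta^2/\alpha)F(x_{i+k_1})$ for
$$k_1=1+\left\lceil\frac{\ln(2\kappa^3/\varepsilon)}{\varepsilon'}\right\rceil=\frac{\kappa+O(\ln\kappa)}{\varepsilon}.$$
So the targets in one residue class modulo $k_0+k_1$ satisfy (S2), with $\tau=x_{i+k_0}$ between $x_i$ and $x_{i+k_0+k_1}$. By Theorem 5, $k_0+k_1$ trees serve all flat cells.

*Linear cells.* Form the bins from $\ln b$, and take the smallest point of each bin as its target. Since $F_T(t)/t$ is nonincreasing, serving the target again serves the bin. Now (S1) holds with $\alpha=1$ and $\beta=2\kappa\varepsilon$.

A linear cell contains at most $2\kappa$ targets, and $F$ grows across it by a factor of at least $3/2$. As before, $b(x_{i+k_1})\le(\delta^2/\beta)b(x_i)$ and $F(x_i)\le\delta^2F(x_{i+k_0})$. So (S2) holds with $\tau=x_{i+k_1}$, and another $k_0+k_1$ trees suffice.

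*Curved cells.* Let $t=2^k$ and $\lambda=\min(\mu_k,\nu_k)>\kappa\varepsilon$. On $I_k^*$, the function $F$ is within $O(\lambda)F(t)$ of an affine function, namely the constant $F(t)$ or the function $s\mapsto sb(t)$. Comparing its chords over $[t/2,t]$ and $[2t,4t]$, we see that the slope of $F$ falls by $O(\lambda)F(t)/t$ across $I_k$.

Cut $I_k$ into at most $2q$ pieces, each of length at most $t/q$, such that the interior of each piece carries at most a fraction $1/q$ of this fall. On each piece, $F$ exceeds its chord $H$ by $O(\lambda/q^2)F(t)$. This is at most $\varepsilon F(t)/8$ for a suitable
$$q=O\big(\sqrt{\lambda/\varepsilon}\big)=O\big(\lambda/(\varepsilon\sqrt\kappa)\big).$$

Take the midpoints of the pieces as targets, and suppose that $T$ is $(1+400\delta)$-optimal at one of them. On that piece $F_T-H$ is concave and nonnegative, so it is at most twice its value at the midpoint. Therefore
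$$F_T-F\le F_T-H\le2(800\delta+\varepsilon/8)F(t)\le\varepsilon F,$$
and $T$ serves the piece.

Consider an interval across which $F$ grows by a factor of at most $\delta^{-2}$. The numbers $\mu_k$ of the cells that meet it sum to $O(\kappa)$, so it contains $O(\sqrt\kappa/\varepsilon)$ targets. The same holds for $b$ and $\nu_k$. Hence, for some $k_2=O(\sqrt\kappa/\varepsilon)$, both $F$ and $b$ change by a factor of at least $\delta^{-2}$ from $x_i$ to $x_{i+k_2}$. Theorem 5 with $\alpha=\beta=1$ and $\tau=x_{i+k_2}$ applies to each residue class modulo $2k_2$.

In total we have used $2+2(k_0+k_1)+2k_2$ trees. •

## 6 The Lower Bound

We work first with the rooted cost (2), using only that $1-e^{-x}\le g(x)\le\min(1,x)$. Fix $0<\eta\le1/100$, put $r_j=(1+\eta)^j$, and fix $J$ with $r_J\le1/(4\eta)$. Our instances depend on an integer $M$. Terms $o(1)$ refer to $M\to\infty$ and are uniform over trees.

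Call an instance with test values $t_0,\dots,t_J$ *rigid* if, for every tree and any two test values, the ratio of the tree's cost to the optimum is at least $1+\eta/(1+3\eta)-o(1)$ at one of the two.

To prove rigidity it is enough to find, for each tree and each $j<k$, a number $\pi\in[0,1]$ such that the two ratios are at least

$$1+\frac{\pi}{2r}-o(1)\quad\text{and}\quad1+(1-\pi)(r-1)-o(1),\qquad r=\frac{r_k}{r_j},\tag{7}$$

in either order. Indeed, the larger of $\pi/(2r)$ and $(1-\pi)(r-1)$ is at least $1/(2r+(r-1)^{-1})$. The denominator is convex in $r$, and it is at most $3+1/\eta$ at both ends of $[1+\eta,\,1/(4\eta)]$.

We give two rigid instances and then join them.

### 6.1 The Curve

Let $S_j$ be the set of multiples of $4^{-j}$ in $[0,1]$. The node set is $S_J$ and the root is $0$. For $0\le j\le J$, consecutive points of $S_j$ are joined by an edge of *level* $j$, which has *width* $4^{-j}$ and cost $c_j=r_j4^{-j}$. Note that $c_{j-1}\ge2c_j$.

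A node has weight $M^{-2j}$, where $S_j$ is the first of these sets to contain it. The test values are $t_j=M^{2j+1}$.

**Proposition 7**

The curve is rigid, and its optimum at $t_j$ is $r_j+o(1)$.

**Proof:**

If $K_e$ meets $S_j$ then $t_jw(K_e)\to\infty$, and otherwise $t_jw(K_e)\to0$. Hence $G_T(t_j)=L_T(S_j)+o(1)$.

The nodes strictly between two consecutive points of $S_j$ are attached to the rest of the graph only through those two points. So the subtree that connects $S_j$ consists of $|S_j|-1=4^j$ edge-disjoint paths, which we call *$j$-links*. Each is either a single edge of level less than $j$, or a path of edges of level at least $j$ between consecutive points of $S_j$. In both cases it costs at least $c_j$. Thus $L_T(S_j)\ge r_j$, with equality if $T$ contains all edges of level $j$.

Let $j<k$, and let $Q$ be the total cost of the edges of $T$ of level less than $k$. Each of these edges is a $k$-link whose cost exceeds $c_k$ by at least half of that cost. Hence $L_T(S_k)\ge r_k+Q/2$.

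For a $j$-link $P$, let $Q_P$ be the cost of its edges of level less than $k$, and let $\pi_P=\min(1,Q_P/c_j)$. We claim that $P$ costs at least
$$4^{-j}\big(\pi_Pr_j+(1-\pi_P)r_k\big).$$
This is clear if $\pi_P=1$. Otherwise $P$ is a link of the second kind, and its edges of level less than $k$ have total width at most $Q_P/r_j=\pi_P4^{-j}$. Its remaining edges have total width at least $(1-\pi_P)4^{-j}$ and cost at least $r_k$ per unit width. This proves the claim.

Let $\pi$ be the average of the numbers $\pi_P$. Then $L_T(S_j)\ge r_j(1+(1-\pi)(r-1))$ and $Q\ge\pi r_j$. This gives (7). •

### 6.2 The Depots

Over an alphabet of $M$ letters, the *clients* are the words of length $J+1$. For $0\le j\le J$, the *depots of level $j$* are the words of length $j$. A depot of level $j$ is joined by an edge of cost $1/r_j$ to each client of which it is a prefix. It is also joined by an edge of cost $1$ to the root, which is an additional node.

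The clients share a total weight of $1$ equally, and the other nodes have weight $0$. The test values are $t_j=M^{j+1/2}$.

**Proposition 8**

The depot instance is rigid, and its optimum at $t_j$ is $t_j(1/r_j+o(1))$.

**Proof:**

Attaching every client to its depot of level $j$, and every depot to the root, costs at most $t_j/r_j+M^j$. This gives the upper estimate for the optimum.

Let $R_j$ consist of the root and the depots of level at most $j$. Given $T$, let $d_j(v)$ be the length of the path from the client $v$ toward the root, up to its first node in $R_j$. We claim that

$$G_T(t_j)/t_j\ge\operatorname{avg}_v\min(2,d_j(v))-o(1).\tag{8}$$

Call $e\in T$ *heavy* if $t_jw(K_e)>M^{-1/8}$. If there are more than $M^{j+3/4}$ heavy edges, they cost at least $M^{j+5/8}/(2r_J)$. This exceeds $2t_j$ for large $M$, and (8) holds.

Otherwise, delete $R_j$ from the graph. There remain $M^{j+1}$ components with equally many clients, and only a fraction $o(1)$ of them touch a heavy edge. For a client in any other component, the path that defines $d_j(v)$ has no heavy edge. On an edge that is not heavy, $g(t_jw(K_e))\ge(1-M^{-1/8})\,t_jw(K_e)$. Distributing this amount among the clients of $K_e$ proves (8).

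Every edge that enters $R_j$ costs at least $1/r_j$, so $d_j(v)\ge1/r_j$. With (8), this gives the lower estimate for the optimum.

Now let $j<k$. If the first node of $R_k$ on the path of $v$ belongs to $R_j$, then $d_k(v)\ge1/r_j$. If it does not, then $d_j(v)\ge1/r_k+1/r_j$. Let $\pi$ be the fraction of clients of the second kind. By (8), the ratio at $t_j$ is at least $1+\pi/r-o(1)$, and the ratio at $t_k$ is at least $1+(1-\pi)(r-1)-o(1)$. This gives (7). •

### 6.3 Joining the Two Instances

It remains to prevent a tree from serving one test value of each instance. The *triangle* $\Delta(\omega,D)$ has a root and two nodes of weight $\omega$. The two root edges cost $2D$ each, and the third edge costs $D$. Its trees are the star and two symmetric paths. Up to factors tending to $1$, their costs are as follows.

| | star | path |
|---|---|---|
| $t\omega\to0$ | $4t\omega D$ | $5t\omega D$ |
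| $t\omega\to\infty$ | $4D$ | $3D$ |

**Theorem 9**

For each of the three problems, there are instances that need at least $(2-o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ trees, where now $o(1)$ refers to $\varepsilon\to0$.

**Proof:**

Fix $0<\gamma\le1/2$, let $\varepsilon$ be small, and put $\eta=(1+2\gamma)\varepsilon$. Let $J$ be the largest integer with $R:=r_J\le\gamma/(8\varepsilon)$. Then $R\le1/(4\eta)$. Put $\Lambda=M^{J+2}$, and identify the roots of three graphs:

1. the depot instance;
2. the triangle $\Delta\big(1/(R\Lambda),\,2\varepsilon R\Lambda\big)$;
3. the curve, with costs multiplied by $\Lambda$, weights divided by $\Lambda^2$, and test values multiplied by $\Lambda^2$.

A tree of the union is an independent choice of a tree in each part, and the costs add.

At a test value $t$ of the depots, measure costs in units of $t$. The curve costs $O(1/\Lambda)=o(1)$. Since $t\omega\to0$, the triangle costs $8\varepsilon+o(1)$ as a star and $10\varepsilon+o(1)$ as a path.

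At a test value of the curve, measure costs in units of $R\Lambda$. The depots cost $o(1)$, because all their edges together cost $O(M^{J+1})$. Since $t\omega\to\infty$, the triangle costs $8\varepsilon+o(1)$ as a star and $6\varepsilon+o(1)$ as a path.

In both cases the part being tested has optimum $z+o(1)$ for some $z\in[1/R,1]$. As $8\varepsilon\le\gamma/R\le\gamma z$, the whole instance has optimum at most $(1+\gamma)z+o(1)$. We draw two conclusions.

- The wrong shape of the triangle gives a ratio of at least $1+2\varepsilon/(1+\gamma)-o(1)$. So for large $M$, no tree is $(1+\varepsilon)$-optimal at a test value of each part.
- By rigidity, at one of any two test values of the same part, the ratio is at least $1+\eta/((1+3\eta)(1+\gamma))-o(1)$. This exceeds $1+\varepsilon$ when $\varepsilon$ is small in terms of $\gamma$ and $M$ is large.

Fix such an $M$. The $2(J+1)$ test values then require distinct trees, and
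$$2(J+1)\ge\frac{2\ln(\gamma/(8\varepsilon))}{(1+2\gamma)\,\varepsilon}.$$
Since $\gamma$ was arbitrary, this settles the rooted problems.

For the PMST, start from the instance with $g(x)=1-e^{-x}$, and let $L$ be a large integer. By edges of cost zero, attach $\lfloor Lw_v\rfloor$ new leaves to each nonroot node $v$ and $L^2$ new leaves to the root. The trees of the two graphs correspond one to one. With $p=t/L$, the expression (1) tends to $G_T(t)$ as $L\to\infty$. We have used only finitely many strict inequalities, so they persist for large $L$. •

Theorems 6 and 9 together prove Theorem 1.

## 7 Two Further Results

### 7.1 Computing the Trees

Finding an optimal tree for a single $p$ is NP-hard [2]. However, any approximation guarantee for a single $p$ extends to a bounded set of trees. We count real arithmetic operations, including exponentials and integer parts.

**Theorem 10**

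Consider the PMST with a common probability, and let $0<\varepsilon\le1/2$. Suppose a routine returns a $\rho$-optimal tree for any given $p$. With $O(\varepsilon^{-1}\log(n/\varepsilon))$ calls and a number of operations polynomial in $n$ and $1/\varepsilon$, one can find $O(\varepsilon^{-1}\log(1/\varepsilon))$ trees containing a $\rho(1+\varepsilon)$-optimal tree for each $p$.

**Proof:**

It suffices to obtain the ratio $\rho(1+O(\varepsilon))$ for $\varepsilon\le1/1000$. Call the routine on the grid $t=\varepsilon(1+\varepsilon)^k$, $k\ge0$, stopping when $t\ge n/\varepsilon$.

The PMST functions satisfy $(1-u)(1-e^{-tu})\le\psi_t(u)\le tu(1-u)$. So below the grid, each $F_T(t)/t$ varies by a factor $1+O(\varepsilon)$. Above the grid, each $F_T(t)$ varies by such a factor, by (A3) and $u_e\ge1/n$. In view of (3), it is enough to serve the grid points.

Redefine $F$ as the minimum of $F_T$ over the returned trees, and let $b=F/t$. Cut the grid greedily into maximal runs on which $F$ or $b$ varies by a factor of at most $1+\varepsilon$. The target of a run is its last point in the first case and its first point in the second. As in Section 5, serving the target serves the run.

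Both $F$ and $b$ change by more than a factor $1+\varepsilon$ between the first points of consecutive runs. The targets therefore fall into $O(\varepsilon^{-1}\log(1/\varepsilon))$ residue classes, each satisfying (S2) with $\alpha=\beta=1$ and $\delta=\varepsilon$, and with grid points as the $\tau_j$.

For $x\ge0$, the proof of (4) remains valid for the new $F$, with $B_j$, $C_j$ and $W$ taken from the returned trees. The inequality $F_X\ge F$ was needed only for (5), and when $\alpha=\beta=1$, (5) follows from (3). The proof is also constructive. There are at most four random shifts, each with at most $n+1$ distinct outcomes, so all outcomes can be enumerated.

For a class with $m$ targets, start from $B_1$, for which $\Phi=O(mn/\varepsilon^2)$. As long as $x>400\delta$, inequality (4) lowers $\Phi$ by at least $x/8\ge\delta\Phi/(8m)$, and $\Phi\ge1$. So the process stops after polynomially many rounds. •

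### 7.2 Arbitrary Concave Costs

The tree of Goel and Post serves all concave cost functions at once. For ratios close to one, no bounded set of trees can do so.

**Proposition 11**

There are rooted instances on $2k+1$ nodes for which $2^{\Omega(k)}$ trees are needed to contain a $1.05$-optimal tree for every cost $\sum_{e\in T}c(e)\Psi(w(K_e))$, where $\Psi$ is concave and nondecreasing with $\Psi(0)=0$.

**Proof:**

Identify the roots of the triangles $\Delta(M^{-8i},M^{4i})$, $1\le i\le k$, and let $t_i^{\pm}=M^{8i\pm1}$. At $t_i^\pm$, triangle $i$ accounts for all but a fraction $o(1)$ of the cost of any tree as $M\to\infty$. The star is optimal at $t_i^-$ and the path at $t_i^+$, and the wrong shape gives a ratio of at least $5/4-o(1)$.

For $\sigma\in\{-,+\}^k$, let
$$\Psi_\sigma(u)=\sum_i\frac{g(t_i^{\sigma_i}u)}{\min_TG_T(t_i^{\sigma_i})}.$$
The optimum for $\Psi_\sigma$ is $k+o(1)$, and each triangle of the wrong shape adds at least $1/4-o(1)$. For large $M$, a tree can therefore serve only the vectors $\sigma$ in a Hamming ball of radius $k/5$. Such a ball contains a fraction $2^{-\Omega(k)}$ of all vectors. •

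## 8 Some Concluding Remarks

The optimal a priori tree can change arbitrarily often as $p$ varies, but a number of trees that depends only on $\varepsilon$ accounts for all these changes up to a factor $1+\varepsilon$. The proof explains the size of this number. Where $F$ or $F/t$ is nearly constant, a new tree may be needed each time that quantity changes by a factor $1+\varepsilon$. A tree can be reused once the quantity has changed by a factor of about $1/\varepsilon$. Each of the two regimes contributes $\varepsilon^{-1}\ln(1/\varepsilon)$ trees, and a single triangle keeps them from sharing.

Our result is asymptotic in $\varepsilon$, and it does not determine the best ratio for two or three trees. We also do not know whether points in the Euclidean plane need fewer trees. Finally, it is open whether a bounded number suffices when the nodes fall into two classes whose probabilities vary separately.

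## References

[1] Bernstein D.S., Finkelstein L. and Zilberstein S., (2003), "Contract Algorithms and Robots on Rays: Unifying Two Scheduling Problems", Proceedings of IJCAI.

[2] Bertsimas D., (1988), "The Probabilistic Minimum Spanning Tree, Part I: Complexity and Combinatorial Properties", Working Paper OR 183-88, Operations Research Center, MIT. See also Networks, 20 (1990), 245–275.

[3] Goel A. and Post I., (2010), "One Tree Suffices: A Simultaneous O(1)-Approximation for Single-Sink Buy-at-Bulk", arXiv:1004.2291.

[4] Guha S., Meyerson A. and Munagala K., (2001), "A Constant Factor Approximation for the Single Sink Edge Installation Problems", Proceedings of STOC, 383–388.

[5] Gupta A., Kumar A., Pál M. and Roughgarden T., (2007), "Approximation via Cost Sharing: Simpler and Better Approximation Algorithms for Network Design", Journal of the ACM, 54(3).

[6] Gupta S., Moondra J. and Singh M., (2023), "Balancing Notions of Equity: Trade-offs Between Fair Portfolio Sizes and Achievable Guarantees", arXiv:2311.03230.

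[7] Imase M. and Waxman B.M., (1991), "Dynamic Steiner Tree Problem", SIAM Journal on Discrete Mathematics, 4, 369–384.

[8] Karger D. and Minkoff M., (2000), "Building Steiner Trees with Incomplete Global Knowledge", Proceedings of FOCS, 613–623.

[9] Khuller S., Raghavachari B. and Young N., (1995), "Balancing Minimum Spanning Trees and Shortest-Path Trees", Algorithmica, 14, 305–321.

[10] López-Ortiz A., Angelopoulos S. and Hamel A.M., (2014), "Optimal Scheduling of Contract Algorithms for Anytime Problem-Solving", Journal of Artificial Intelligence Research, 51, 533–554.

[11] Rote G., (1992), "The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions", Computing, 48, 337–361.
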